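# The Price of Blindness in Long-Term Algorithmic Selections

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated selections reshape a population, so a decision-maker can invest now to close a gap between groups later. The best fair policies generally use group membership, which is often unknown or illegal to use. We determine what it costs to do without it in the standard model of repeated selection, allowing arbitrary finite feature spaces, score dynamics and overlapping groups.

Suppose that some group-aware policy brings the groups within total variation distance $\alpha$ in $T$ rounds. We construct a policy that sees only the current score and the round, and reaches $\alpha+\varepsilon$ in $O(T/\varepsilon)$ rounds. The same policy works for every choice of groups. For aperiodic dynamics, we also show that the long-term utility cost of blind $(\alpha+\varepsilon)$-fairness is at most $O(1/(w\varepsilon))$ times that of group-aware $\alpha$-fairness, where $w$ is the population share of the smallest group. The constants are universal, and both bounds are tight up to constant factors. The main tool is a theorem on Markov chains: state-dependent waiting erases a one-step head start at the optimal rate $1/H$ in $H$ rounds, whereas state-independent waiting guarantees only $1/\sqrt H$.

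## 1 Introduction

A loan changes the credit score of its recipient, and therefore the applicant pool of the next round. Liu et al. [2] introduced a stylized model of this feedback and showed that static fairness constraints can hurt the group they are meant to protect. Jabbari and Wang [1] constrain the resulting gap between the groups directly and study the utility lost, the *Price of Fairness* (PoF). They argue that this price is high over one round and low over many, under assumptions that make the scores of selected individuals rise reliably.

The benchmark in [1] lets the decision-maker treat equal scores differently in different groups. Its authors leave open what happens when sensitive attributes cannot be used. They also ask about high-dimensional features, closeness of entire distributions and intersecting groups. There is reason for pessimism: a group-aware policy can move the group that is behind, whereas a blind policy must treat everyone at a given score alike.

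**Our Results and Contributions.** We show that blindness has a bounded price, with all of these extensions present at once. We measure disparity in total variation. Let $T(\alpha)$ be the number of rounds needed to reach disparity $\alpha$, and let $R(\alpha)$ be the total utility that must be given up over a long horizon. We prove that

$$
T^{\rm blind}(\alpha+\varepsilon)\le\Big\lceil\frac{\kappa}{\varepsilon}\,T^{\rm aware}(\alpha)\Big\rceil
\qquad\text{and}\qquad
R^{\rm blind}(\alpha+\varepsilon)\le\frac{4\kappa}{w\varepsilon}\,R^{\rm aware}(\alpha)
$$

for a universal constant $\kappa$ (Theorems 2 and 3). The first bound holds on every instance. The second requires aperiodic dynamics, which is automatic in the model of [1, 2]. Neither involves the number of scores, the number of groups or a mixing time. Both are tight up to constant factors, already in that model (Theorem 4).

The two upper bounds rest on Theorem 1. For any dynamics, $H$ rounds of a suitable blind policy make one earlier selection invisible, up to error $O(1/H)$. A group-aware intervention consists of such selections, so the blind policy produces nearly the same outcome whether or not the intervention preceded it.

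Our proof gives a very large value of $\kappa$. The contribution is the optimal order of growth.

## 2 Related Work

**Long-Term Fairness.** Our model extends those of [1, 2], although we use none of their theorems. Mouzannar et al. [4] and Zhang et al. [3] study when repeated static constraints lead to equality. Rateike et al. [5] optimize over stationary, group-dependent policies whose limiting distributions are fair. We compare blind and group-aware policies instance by instance, and we allow dynamics with many limiting distributions.

**Fairness without Sensitive Attributes.** Economists have studied the inefficiency of color-blind affirmative action in admissions [6, 7]. Blind policies can fail to equalize responses in performative labor markets [8], and can incur linear regret in recommendation [9]. Zhou and Mareček [10] align two distributions with one group-blind transport map, which the designer is free to choose. In our setting the only action is to apply the given dynamics or to withhold them.

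**Markov Chains.** Identity (1) below is the conservation law for exit frequencies of Lovász and Winkler [12]. The connection between stopping rules and time averages is classical [12, 13]. Time averages have error $O(1/H)$, but implementing them requires a persistent random label for each individual (Remark 2). For reversible chains, lazy and time-averaged mixing times are comparable [14]. We assume no reversibility. Our construction of checkpoints adapts the two-pass proof [19] of the Chvátal–Lovász quasi-kernel theorem [18].

**Fixed-Point Iterations.** A lottery that ignores the score is a Krasnosel'skiĭ–Mann iteration. Its residual is $O(1/\sqrt H)$, and this rate is sharp [15, 16]. These results already imply a weaker form of Theorem 2, with $O(T^2/\varepsilon^2)$ rounds. Halpern's iteration attains $O(1/H)$ by mixing in the initial point [17], which a selection policy cannot do. Theorem 1 attains $O(1/H)$ for every stochastic matrix using only coordinate-dependent step sizes in $[0,1]$. We know of no earlier result of this kind.

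## 3 Finite-Horizon Setting

### 3.1 Model and Notation

Each individual has an *identity*, which lists their sensitive attributes, and a *score* in a finite set $X$. Scores need not be ordered and may be feature vectors. The population is a continuum, described by a joint distribution of identities and initial scores.

A *group* is a set of identities. We fix a finite family $\mathcal G$ of possibly overlapping groups, each with population share at least $w>0$. We write $D_g$ for the initial score distribution of group $g$, and $D$ for that of the population.

**Assumption 1.** There are a stochastic matrix $P$ on $X$ and a function $u:X\to\mathbb R$, common to all groups, with the following roles. Selecting an individual with score $x$ yields expected utility $u(x)$ and draws their next score from $P(x,\cdot)$. An individual who is not selected yields no utility and keeps their score.

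The *lending model* of [1, 2] is the case $X=\{0,\dots,x_{\max}\}$ with a nondecreasing success probability $p(x)$. Success yields $U^+\ge0$ and changes the score by an integer $C^+\ge0$. Failure yields $U^-<0$ and changes it by an integer $C^-<0$. Scores are clipped to $X$.

A *group-aware* policy may base each selection on the round, the individual's identity, their whole history and private randomness. A *blind* policy is a sequence of functions $\pi_t:X\to[0,1]$. In round $t$ it selects each individual with score $x$ with probability $\pi_t(x)$. Blind policies are exactly the policies of [1] that use the same rule for every group.

Distributions are row vectors, functions are column vectors, and $e_x$ is the point mass at $x$. We write $\|\cdot\|$ for the $\ell_1$ norm of a row vector, and for the largest $\ell_1$ norm of a row of a matrix. Put

$$
L=I-P,\qquad M_\pi=I-\operatorname{diag}(\pi)L .
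$$

One blind round with rule $\pi$ multiplies the distribution of every group by the stochastic matrix $M_\pi$.

For any policy run for $T$ rounds, let $m_g(x)$ be the expected number of times that a member of $g$ is selected while at score $x$. We call $m_g$ the *flow* of $g$. Summing the changes over the rounds gives the final distribution:

$$
D_g^{(T)}=D_g-m_gL,\qquad m_g\ge0,\quad \|m_g\|\le T. \tag{1}
$$

The utility of the policy is $mu$, where $m$ is the flow of the whole population. Note that $m_g\le m/w$ entrywise.

Let $\mathrm{OPT}_N$ be the largest utility attainable in $N$ rounds. The *loss* of an $N$-round policy is $\mathrm{OPT}_N-mu$. By dynamic programming, some blind policy is optimal from every initial score.

### 3.2 Fairness Definition

**Definition 1.** The *disparity* of a policy after $t$ rounds is

$$
\delta_t=\max_{A,B\in\mathcal G}\ \tfrac12\big\|D_A^{(t)}-D_B^{(t)}\big\| .
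$$

An $N$-round policy is *$\alpha$-fair* if $\delta_N\le\alpha$. We write $T^{\rm aware}(\alpha)$ and $T^{\rm blind}(\alpha)$ for the least $N$ at which an $\alpha$-fair policy of each kind exists.

**Remark 1.** After an $\alpha$-fair policy, the selection rates of the groups differ by at most $\alpha$ under every score-based rule. In the lending model, their mean scores differ by at most $\alpha x_{\max}$, which gives fairness in the sense of [1]. Under a blind policy, $\delta_t$ never increases, because stochastic matrices contract the $\ell_1$ norm.

### 3.3 Construction of the Blind Policy

Let $K$ be the product of the matrices of a blind policy. Then $e_xLK=e_xK-e_xPK$ compares the outcomes of two individuals who start at $x$, one of whom is selected once before the policy begins. Our main technical result makes this difference small for every $x$ at once.

**Theorem 1.** *There is a universal constant $\kappa$ with the following property. For every finite stochastic matrix $P$ and every integer $H\ge1$, there are rules $\pi_1,\dots,\pi_H:X\to[0,1]$ such that*

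$$
\big\|L\,M_{\pi_1}\cdots M_{\pi_H}\big\|\le\frac{\kappa}{H}.
$$

*One may take $\kappa=5\cdot10^{13}$.*

**Technical Overview.** To hide a head start, we must make the number of selections that an individual receives uncertain on the scale $H$. Lotteries that ignore the score give this number a variance of at most $H/4$. On a long deterministic path, they therefore leave $\|LK\|=\Omega(1/\sqrt H)$.

We instead concentrate the waiting at a sparse set of scores, called *checkpoints*. Waits of length about $s$, placed about $s$ steps apart, create uncertainty $\sqrt{ts}$ in $t$ rounds. However, one extra selection at a checkpoint now skips a long wait. We must first spread the head start out, so we use a sequence of increasing scales.

Losing a constant factor at each scale would destroy the rate. We avoid this by making the wait at a checkpoint proportional to the expected travel time to the next checkpoint visit. All individuals then advance at the same average speed, and the size of the head start is conserved up to a boundary term.

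For the chain $(X_k)$ with matrix $P$, let $\tau_S$ and $\tau_S^+$ be the first times $k\ge0$ and $k\ge1$, respectively, at which $X_k\in S$.

**Lemma 1.** *For every integer $s\ge2$ there is a nonempty set $S\subseteq X$ such that, writing $\varphi(x)=\mathbb E_x\tau_S$ and $r(x)=\mathbb E_x\tau_S^+$:*

*(a) $\varphi(x)\le32s$ for all $x\in X$;*

*(b) $\Pr_x(X_{\tau_S^+}\ne x)\le 2r(x)/s$ for all $x\in S$.*

The *checkpoint rule at scale $s$* selects with probability $1$ outside $S$, and with probability $1/(1+4r(x))$ at $x\in S$.

**Lemma 2.** *Let $M$ be the matrix of the checkpoint rule at scale $s$. For every row vector $\nu\ge0$ and every integer $t\ge s$,*

$$
t\,\|\nu M^t(I-M)\|\le 32s\,\|\nu(I-M)\|+401\sqrt{t/s}\,\|\nu\| .
$$

The rules in Theorem 1 are the following. All proofs are in Appendix A.

> **The checkpoint policy of length $H$.**
> - Let $J$ be the largest integer with $2\cdot10^{12}\cdot4^J\le H$.
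> - For $j=1,\dots,J$, use the checkpoint rule at scale $4^j$ for $10^{12}\cdot2^{J-j}\cdot4^j$ rounds.
> - Select nobody in the remaining rounds.

**Remark 2.** Suppose that we could give each individual a private quota, uniform on $\{0,\dots,H-1\}$, and select them that many times. Then $LK=(I-P^H)/H$, and both bounds in the introduction would hold with $\kappa=2$. Such a policy tracks individuals and treats equal scores differently according to a permanent label. The usual reduction to memoryless policies does not remove the label, since it preserves the distribution of the population but not that of each group. Theorem 1 shows that the label is unnecessary.

### 3.4 Price of Blindness in Time

**Theorem 2.** *Let $N\ge H\ge1$. Run the checkpoint policy for $H$ rounds, and then an optimal blind policy for $N-H$ rounds. The loss is at most $H\|u\|_\infty$. Moreover, for every family of groups, if some group-aware policy has disparity $\alpha$ after $T$ rounds, then this blind policy has*

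$$
\delta_t\le\alpha+\frac{\kappa T}{H}\qquad\text{for all }H\le t\le N .
$$

*In particular, $T^{\rm blind}(\alpha+\varepsilon)\le\lceil\kappa\,T^{\rm aware}(\alpha)/\varepsilon\rceil$ for every $\varepsilon>0$.*

The policy depends on neither the groups nor their distributions. An auditor may therefore choose two groups after seeing it, and tailor a competing policy to that pair alone. In this relative sense, the guarantee excludes fairness gerrymandering [11].

**Corollary 1.** *Suppose that, for any two initial scores, individually tailored $T$-round policies bring the two resulting distributions within total variation $1/4$. Let $\alpha\in(0,1)$ and $H=4\kappa T\lceil\log_2(1/\alpha)\rceil$. For every $N\ge H$, one blind policy is $\alpha$-fair for all families of groups and has loss at most $H\|u\|_\infty$.*

Such a $T$ exists whenever $P$ has a single recurrent class. In the lending model, this holds if $p(x_{\max})<1$, or if $p(0)>0$ and $C^+>0$.

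**Remark 3.** Two practical restrictions are easy to add. If certain scores must never be selected, as in the non-degrading policies of [1], make them absorbing with zero utility. If at most a fraction $b$ of the population can be selected per round, apply Theorem 1 to $I-bL$. This gives rules $\pi_t\le b$ with $\|LK\|\le\kappa/(bH)$. A competitor with the same capacity has $\|m_g\|\le bT/w$, so the disparity bound becomes $\alpha+\kappa T/(wH)$.

## 4 Long-Term Setting

Theorem 2 bounds the loss in terms of the *time* that the competitor needs. A competitor can be slow and still cheap, for example by selecting only individuals who nearly break even. We now compare the losses themselves.

### 4.1 Model and Notation

Let $R_N^{\rm aware}(\alpha)$ and $R_N^{\rm blind}(\alpha)$ be the infimum of the loss over $\alpha$-fair $N$-round policies of each kind, with value $\infty$ if there is none. When $\mathrm{OPT}_N>0$, dividing by $\mathrm{OPT}_N$ gives the PoF of the instance. Define

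$$
R^{\rm aware}(\alpha)=\liminf_{N\to\infty}R_N^{\rm aware}(\alpha),\qquad
R^{\rm blind}(\alpha)=\limsup_{N\to\infty}R_N^{\rm blind}(\alpha).
$$

These are total losses, not losses per round. They measure the one-time payment for fairness, which is informative even when the PoF tends to zero.

**Assumption 2.** Every recurrent class of $P$ is aperiodic.

This always holds in the lending model. If the highest score of a recurrent class can succeed, it has a self-loop, because the class is closed. Otherwise every score in the class fails, and the lowest one has a self-loop.

**Technical Overview.** We split the scores according to whether their optimal value stays bounded as the horizon grows. Where it is unbounded, selecting is optimal, and a head start disappears at no cost. Where it is bounded, waiting is free in the limit, and each selection has a cost $c(x)\ge0$ that every policy must pay.

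On the second set, we slow the dynamics until all scores spend at the same rate, and apply Theorem 1 to the slowed chain. This can take arbitrarily many rounds. Because the rate in Theorem 1 is exactly $1/H$, the number of rounds cancels. With any slower rate, this argument would give a factor that depends on the instance.

### 4.2 Price of Blindness in Utility

**Theorem 3.** *Under Assumptions 1 and 2, for all $\alpha\ge0$ and $\varepsilon>0$,*

$$
R^{\rm blind}(\alpha+\varepsilon)\le\frac{4\kappa}{w\varepsilon}\,R^{\rm aware}(\alpha).
$$

*More precisely, for any $R>R^{\rm aware}(\alpha)$, limiting loss at most $4\kappa R/(w\varepsilon)$ is achieved by $(\alpha+\varepsilon)$-fair blind policies that depend only on $P,u,R,w,\varepsilon$ and the horizon.*

In particular, if $\alpha$-fairness is free with sensitive attributes, then every larger tolerance is free without them. The next result shows that Theorems 2 and 3 have the right dependence on their parameters.

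**Theorem 4.** *Let $w\in(0,1/2]$, and let $T$ and $1/(32\varepsilon)$ be positive integers. There is an instance of the lending model, with two disjoint groups of shares $w$ and $1-w$, in which $\mathrm{OPT}_N=N/2$ and*

$$
T^{\rm aware}(0)\le T,\qquad T^{\rm blind}(\varepsilon)\ge\frac{T}{128\varepsilon},\qquad
R^{\rm aware}(0)\le\frac{wT}{8},\qquad R^{\rm blind}(\varepsilon)\ge\frac{T}{512\varepsilon}.
$$

*The lower bounds hold even if blind policies may use each individual's history and private randomness.*

Finally, the comparison needs both of our modeling choices.

**Proposition 1.** *In each of the following settings, there is an instance where a group-aware policy reaches disparity $0$ in one round, while every blind policy has disparity at least $1/6$ forever:*

*(a) individuals who are not selected may also change score;*

*(b) disparity is measured by the difference of mean scores, in the lending model.*

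The proofs are in Appendix B.

## 5 Discussion and Future Work

Jabbari and Wang [1] interpret the price of fairness as an up-front investment. Our results show how much larger this investment must be when sensitive attributes are unavailable. In the worst case, at an additional tolerance $\varepsilon$, its duration grows by a factor $\Theta(1/\varepsilon)$ and its cost by a factor $\Theta(1/(w\varepsilon))$. The infimum of the attainable disparities does not change.

These conclusions depend on the model. We assume that the score captures everything relevant to the dynamics, that $P$ is known, and that rejection leaves the score unchanged. Equalizing distributions can also lower the scores of some individuals.

Several questions remain. The first is whether a simpler policy gives a practical value of $\kappa$. The second is whether one policy can meet the bounds on time and on loss together. The third is whether the rate $1/H$ is attainable when $P$ must be learned.

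## Appendix A. Omitted Details from Section 3

### A.1 Proof of Lemma 1

Fix an order on $X$, and start with $S'=S=\emptyset$.

1. Go through $X$ in order. Add $x$ to $S'$ if the chain started at $x$ hits the current set $S'$ within $s$ steps with probability at most $1/4$.
2. Go through $S'$ in reverse order. Add $x$ to $S$ if the chain started at $x$ hits the current set $S$ within $s$ steps with probability at most $1/4$.

The first score examined in each pass is added, so $S$ is nonempty.

From every score, the chain hits $S'$ within $s$ steps with probability at least $1/4$. From every score in $S'$, it hits $S$ within $s$ steps with probability at least $1/4$. Hence $\Pr_x(\tau_S\le2s)\ge1/16$ for all $x$, and the Markov property gives (a).

Now let $x\in S$. The members of $S$ that precede $x$ belonged to $S'$ when the first pass examined $x$. Those that follow $x$ belonged to $S$ when the second pass examined $x$. A union bound gives $\Pr_x(\tau_{S\setminus\{x\}}\le s)\le1/2$, so $\mathbb E_x\tau_{S\setminus\{x\}}\ge s/2$.

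Let $q=\Pr_x(X_{\tau_S^+}\ne x)$. If $q>0$, Wald's identity for the successive excursions from $x$ gives $\mathbb E_x\tau_{S\setminus\{x\}}=r(x)/q$. This proves (b), which is trivial if $q=0$. ∎

### A.2 Technical Preliminaries

Fix $s\ge2$ and the checkpoint rule $\pi$ at scale $s$, and let $M=M_\pi$. Outside $S$ we have $\varphi=1+P\varphi$. On $S$ we have $\varphi=0$ and $r=1+P\varphi$. Thus $L\varphi=1-r\mathbf 1_S$, and

$$
1/\pi=5-4L\varphi . \tag{2}
$$

In the rest of this subsection and in A.3, probabilities refer to the chain with matrix $M$. Its expected hitting time of $S$ is still $\varphi$, because $M$ and $P$ have the same rows outside $S$.

A *cycle* is the part of the path between two consecutive times spent in $S$. Waiting for one round is a cycle of length $1$. The length $\ell$ of a cycle from $x\in S$ satisfies

$$
\mathbb E_x[\ell-1]=\pi(x)\,(r(x)-1)\le\tfrac14 . \tag{3}
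$$

By Lemma 1(b), the cycle ends at a different checkpoint with probability at most $\rho:=1/(2s)\le1/4$. We *mark* every such cycle. We also mark cycles from $x$ to $x$ at random, independently, so that a cycle from $x$ is marked with probability exactly $\rho$. An unmarked cycle always ends where it began.

For a power series in $z$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. For $x,y\in S$, define

$$
F_x=\mathbb E_x[z^\ell;\text{ unmarked}],\qquad
G_{xy}=\rho^{-1}\,\mathbb E_x[z^\ell;\text{ marked, ends at }y],
$$

$$
\gamma_x=\rho\sum_{k\ge0}F_x^k,\qquad
\beta_x=\sum_{j\ge0}{\Pr}_x(\ell>j,\text{ unmarked})\,z^j .
$$

All coefficients are nonnegative, $\|\gamma_x\|=1$, and $\sum_y\|G_{xy}\|=1$. We have $1-F_x=\rho+(1-z)\beta_x$. The constant term of $\beta_x$ is $1-\rho$, and by (3) its other coefficients sum to at most $1/4$. Therefore

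$$
(1-z)\beta_x\gamma_x=\rho(1-\gamma_x),\qquad \|\beta_x-1\|\le\tfrac12 . \tag{4}
$$

**Lemma 3.** *For any $k\ge1$ and $y_1,\dots,y_k\in S$, we have $\|(1-z)\gamma_{y_1}\cdots\gamma_{y_k}\|\le15\rho/\sqrt k$.*

*Proof.* Abbreviate the index $y_j$ to $j$. By (4) and the Neumann series, $\|\beta_j^{-1}\|\le2$, so

$$
\|(1-z)\gamma_j\|\le4\rho . \tag{5}
$$

This settles $k=1$. Otherwise, let $n=k-1$ and put

$$
\Gamma=\prod_{j=1}^n\gamma_j,\qquad
\bar\gamma=\frac1n\sum_{j=1}^n\gamma_j,\qquad
\psi=\frac1n\sum_{j=1}^n(\beta_j-1)\gamma_j .
$$

Let $N_1,\dots,N_n$ be independent with $\Pr(N_j=i)=\rho(1-\rho)^i$ for $i\ge0$. The series $\hat F_j=F_j/(1-\rho)$ has norm $1$, and

$$
\gamma_j=\mathbb E\big[\hat F_j^{N_j}\big],\qquad
\gamma_j^2=\mathbb E\big[\rho(N_j+1)\hat F_j^{N_j}\big].
$$

It follows that

$$
(1-\bar\gamma)\Gamma=\mathbb E\Big[\Big(1-\frac1n\sum_{j=1}^n\rho(N_j+1)\Big)\prod_{j=1}^n\hat F_j^{N_j}\Big].
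$$

Each $\rho(N_j+1)$ has mean $1$ and variance $1-\rho$. By Cauchy–Schwarz, $\|(1-\bar\gamma)\Gamma\|\le1/\sqrt n$.

Averaging (4) over $j\le n$ gives

$$
(1-z)(1+\psi)=(1-z+\rho)(1-\bar\gamma),\qquad\|\psi\|\le\tfrac12 .
$$

Multiply by $(1+\psi)^{-1}\gamma_k\Gamma$ and use (5):

$$
\|(1-z)\gamma_k\Gamma\|\le2\,\|(1-z+\rho)\gamma_k\|\,\|(1-\bar\gamma)\Gamma\|\le\frac{10\rho}{\sqrt{k-1}}\le\frac{15\rho}{\sqrt k}.\qquad∎
$$

**Lemma 4.** *Let $x\in S$, let $\mu_k=e_xM^k$ for $k\ge0$, and let $\mu_{-1}=0$. For every integer $t\ge s$,*

$$
\sum_{k=0}^t\|\mu_k-\mu_{k-1}\|\le400\sqrt{t/s}.
$$

*Proof.* For $y\in S$, let $\omega_{y,i}=\Pr_y(X_i\in\cdot\,,\ \ell>i)$. By (3), $\sum_{i\ge0}\|\omega_{y,i}\|\le5/4$. Decomposing at the last visit to $S$ gives

$$
\mu_k=\sum_{j=0}^k\sum_{y\in S}\mu_j(y)\,\omega_{y,k-j}.
$$

Taking differences in this convolution yields

$$
\sum_{k=0}^t\|\mu_k-\mu_{k-1}\|\le\frac54\sum_{y\in S}\sum_{j=0}^t|\mu_j(y)-\mu_{j-1}(y)| . \tag{6}
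$$

Let $U_y=\sum_j\mu_j(y)z^j$. A path from $x$ to $y\in S$ consists of some number $n$ of marked cycles and $n+1$ possibly empty runs of unmarked cycles. Hence

$$
U_y=\frac1\rho\sum_{n\ge0}\ \sum_{\substack{y_0,\dots,y_n\in S\\ y_0=x,\ y_n=y}}\ \prod_{i=0}^n\gamma_{y_i}\prod_{i=1}^nG_{y_{i-1}y_i}. \tag{7}
$$

Put $\zeta=1-1/(2t)$ and $\|\sum_ja_jz^j\|_\zeta=\sum_j|a_j|\zeta^j$. This norm is submultiplicative and is at most $\|\cdot\|$. Since $\beta_y(\zeta)\ge1/2$ and $t\ge s$,

$$
\|\gamma_y\|_\zeta=\frac{\rho}{\rho+(1-\zeta)\beta_y(\zeta)}\le\frac1{1+s/(2t)}\le e^{-s/(4t)} .
$$

Multiply (7) by $1-z$. In each term, apply Lemma 3 to $\lceil(n+1)/2\rceil$ of the factors $\gamma_{y_i}$. Apply the last bound to the others, of which there are at least $n/2$. For fixed $n$, the products of the norms $\|G_{y_{i-1}y_i}\|$ sum to $1$ over all $y_1,\dots,y_n$. Thus

$$
\begin{aligned}
\sum_{y\in S}\|(1-z)U_y\|_\zeta
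&\le15\sqrt2\sum_{n\ge0}\frac{e^{-ns/(8t)}}{\sqrt{n+1}}
\le15\sqrt2\Big(1+\int_0^\infty\frac{e^{-vs/(8t)}}{\sqrt v}\,dv\Big)\\
&\le15\sqrt2\,\big(1+6\sqrt{t/s}\big)\le150\sqrt{t/s}.
\end{aligned}
$$

Finally, $\zeta^j\ge1/2$ for $j\le t$. The right side of (6) is therefore at most $\frac54\cdot2\cdot150\sqrt{t/s}\le400\sqrt{t/s}$. ∎

### A.3 Proof of Lemma 2

The norm $\|\nu M^k(I-M)\|$ does not increase with $k$, so

$$
t\,\|\nu M^t(I-M)\|\le\sum_{k=1}^t\|\nu M^k-\nu M^{k-1}\| .
$$

Write $\nu M^k=f_k+g_k$, where $f_k$ is the mass that has visited $S$ by time $k$ and $g_k$ is the rest.

Let $\lambda_j$ be the measure on $S$ describing the mass that first enters $S$ at time $j$. Then $f_k=\sum_{j\le k}\lambda_jM^{k-j}$ and $\sum_j\|\lambda_j\|=\|\nu\|$. Lemma 4 gives

$$
\sum_{k=1}^t\|f_k-f_{k-1}\|\le400\sqrt{t/s}\,\|\nu\| .
$$

Let $E$ be the diagonal projection onto $X\setminus S$. Then $g_k=\nu E(ME)^k$, so $g_{k-1}-g_k=\theta(ME)^{k-1}$ with

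$$
\theta=\nu E-\nu EME=\nu(I-M)E+\nu(I-E)ME .
$$

For $y\notin S$, we have $\sum_{k\ge0}\|e_y(ME)^k\|=\varphi(y)$. For $x\in S$, we have $(M\varphi)(x)=\mathbb E_x[\ell-1]\le1/4$. Consequently,

$$
\sum_{k\ge1}\|g_k-g_{k-1}\|\le\sum_y|\theta(y)|\varphi(y)\le32s\,\|\nu(I-M)\|+\tfrac14\|\nu\| .
$$

Adding the two bounds proves the lemma. ∎

### A.4 Proof of Theorem 1

If $J<1$, then $H<8\cdot10^{12}$ and the trivial bound $\|L\|\le2$ suffices. Otherwise, put

$$
s_j=4^j,\qquad n_j=10^{12}\cdot2^{J-j},\qquad t_j=n_js_j .
$$

The phases fit into $H$ rounds, because $\sum_{j=1}^Jt_j\le2\cdot10^{12}\cdot4^J$. Let $M_j=I-\Lambda_jL$ be the matrix of phase $j$, where the diagonal matrix $\Lambda_j$ holds its selection probabilities. Let $\varphi_j$ be its hitting-time function.

Fix $x\in X$. Define nonnegative row vectors by

$$
m_0=e_x,\qquad \nu_j=m_{j-1}\Lambda_j^{-1},\qquad m_j=\nu_jM_j^{t_j}\Lambda_j .
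$$

Since $\Lambda_jL=I-M_j$ commutes with $M_j$,

$$
m_{j-1}L=\nu_j(I-M_j),\qquad m_jL=\nu_jM_j^{t_j}(I-M_j)=m_{j-1}L\,M_j^{t_j}. \tag{8}
$$

Thus $m_JL=e_xLM_1^{t_1}\cdots M_J^{t_J}$ is the row that we must bound. We track the potential

$$
\Phi_j=\|m_j\|+26s_{j+1}\|m_jL\|,\qquad \Phi_0\le209 .
$$

The vectors $m_{j-1}\Lambda_j^{-1}=\nu_j$ and $m_j\Lambda_j^{-1}=\nu_jM_j^{t_j}$ have the same total mass. By (2), this says that

$$
\|\nu_j\|=5\|m_{j-1}\|-4m_{j-1}L\varphi_j=5\|m_j\|-4m_jL\varphi_j . \tag{9}
$$

The entries of any vector $mL$ sum to zero, and $0\le\varphi_j\le32s_j$. Hence $|mL\varphi_j|\le16s_j\|mL\|$. Also, $\|m_jL\|\le\|m_{j-1}L\|$ by (8). Therefore (9) gives

$$
\|\nu_j\|\le5\Phi_{j-1},\qquad
\|m_j\|\le\|m_{j-1}\|+\tfrac{128}5s_j\|m_{j-1}L\|\le\Phi_{j-1}.
$$

By (8) and Lemma 2,

$$
n_js_j\|m_jL\|\le32s_j\|m_{j-1}L\|+401\sqrt{n_j}\,\|\nu_j\|\le2007\sqrt{n_j}\,\Phi_{j-1}.
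$$

Combining these bounds with $s_{j+1}=4s_j$, we obtain

$$
\Phi_j\le\Big(1+\frac{104\cdot2007}{\sqrt{n_j}}\Big)\Phi_{j-1}\le\big(1+0.21\cdot2^{-(J-j)/2}\big)\Phi_{j-1}.
$$

Since $0.21\sum_{i\ge0}2^{-i/2}<1$, we have $\Phi_J\le3\Phi_0\le627$. By the maximality of $J$,

$$
\|m_JL\|\le\frac{627}{26\cdot4^{J+1}}\le\frac{25\cdot2\cdot10^{12}}{H}=\frac\kappa H .
$$

The rules do not depend on $x$, so the theorem follows. ∎

### A.5 Proof of Theorem 2

**Disparity.** Let $K$ be the matrix of the checkpoint policy. Let $D_g'$ and $m_g$ be the final distributions and flows of the competitor. By (1),

$$
(D_A-D_B)K=(D_A'-D_B')K+(m_A-m_B)LK .
$$

By Theorem 1, the right side has norm at most $2\alpha+2T\kappa/H$. Later blind rounds cannot increase it.

**Loss.** The optimal $n$-round values satisfy $V_0=0$ and $V_n=\max\{V_{n-1},\,u+PV_{n-1}\}$, and $\mathrm{OPT}_N=DV_N$. These values are nonnegative and nondecreasing in $n$. By induction, they also satisfy

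$$
V_n=\max\{0,\,u+PV_{n-1}\}. \tag{10}
$$

With $n$ rounds left, define the regrets of waiting and of selecting by

$$
a_n(\cdot,0)=V_n-V_{n-1},\qquad a_n(\cdot,1)=V_n-u-PV_{n-1}=\max\{0,\,-u-PV_{n-1}\}.
$$

Both lie in $[0,\|u\|_\infty]$. For the first, the map in (10) is nonexpansive, so $\|V_n-V_{n-1}\|_\infty\le\|V_1\|_\infty$. For the second, use $V_{n-1}\ge0$.

Let $X_{t-1}$ be the score of a random individual before round $t$, and let $d_t\in\{0,1\}$ be the decision in that round. Telescoping $\mathbb E\,V_{N-t}(X_t)$ shows that every policy has

$$
\text{loss}=\sum_{t=1}^N\mathbb E\,a_{N-t+1}(X_{t-1},d_t). \tag{11}
$$

For our policy, the terms with $t>H$ vanish. The loss is therefore at most $H\|u\|_\infty$. ∎

### A.6 Proof of Corollary 1

Let $K$ be the matrix of the checkpoint policy of length $4\kappa T$. Apply the disparity bound of Theorem 2 to two point masses. It shows that any two rows of $K$ are within total variation $1/2$. Hence $K$ shrinks the total variation distance between any two distributions by a factor of at least $2$. Repeat the checkpoint policy $\lceil\log_2(1/\alpha)\rceil$ times, and then act optimally. Equation (11) bounds the loss. ∎

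If $P$ has a single recurrent class, the hypothesis holds for large $T$: select each individual until they reach a fixed score in that class.

## Appendix B. Omitted Details from Section 4

### B.1 Two Lemmas on Group-Aware Policies

Let $Z=\{x:\sup_nV_n(x)<\infty\}$. Since $V_n\ge u+PV_{n-1}$ and $V_{n-1}\ge0$, the chain $P$ cannot leave $Z$. On $Z$, put

$$
V=\lim_nV_n,\qquad c=V-u-PV\ge0 .
$$

Outside $Z$, put $c=0$. There $V_n>0$ for large $n$, so $a_n(\cdot,1)=0$ by (10). Thus, as $n\to\infty$,

$$
a_n(x,1)\to c(x)\ \text{ for all }x,\qquad a_n(x,0)\to0\ \text{ for }x\in Z. \tag{12}
$$

**Lemma 5.** *There is a sequence $\xi_N\to0$ such that every $N$-round policy with population flow $m$ has loss at least $mc-\xi_N$.*

*Proof.* Let $V_n'$ be the optimal values for the utility $u+c$, and let $f_n=V_n'-V_n\ge0$.

On $Z$ we have $u+c=V-PV$. Induction in (10) gives $V_n'\le V$ there, so $f_n\to0$ on $Z$. Outside $Z$, (10) gives $f_n\le Pf_{n-1}$. In particular, the functions $f_n$ are uniformly bounded. They vanish on every recurrent class outside $Z$, since $c=0$ there.

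Hence $f=\limsup_nf_n$ satisfies $0\le f\le Pf$ and vanishes on all recurrent classes. It follows that $f\le P^kf\to0$, so $\xi_N:=\|f_N\|_\infty\to0$. Finally,

$$
m(u+c)\le DV_N'\le\mathrm{OPT}_N+\xi_N.\qquad∎
$$

Let $h\ge1$ bound $\mathbb E_x\tau_Y$, under $P$, over all scores $x$ and all sets $Y$ that meet every recurrent class. This number depends only on $P$.

**Lemma 6.** *For the flow $m_g$ of any group under any policy, there is a vector $m_g'$ with $0\le m_g'\le m_g$, $m_g'L=m_gL$ and $\|m_g'\|\le h$.*

*Proof.* For each recurrent class, subtract from $m_g$ the largest multiple of the stationary distribution of that class that leaves the vector nonnegative. This does not change $m_gL$. The result $m_g'$ vanishes on a set $Y$ that meets every recurrent class.

The function $\varphi_Y(x)=\mathbb E_x\tau_Y$ satisfies $L\varphi_Y=1$ outside $Y$. If $D_g'$ is the final distribution of the group, then (1) gives

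$$
\|m_g'\|=m_g'L\varphi_Y=(D_g-D_g')\varphi_Y\le h.\qquad∎
$$

### B.2 Proof of Theorem 3

We may assume that $R^{\rm aware}(\alpha)$ is finite. Fix $R>R^{\rm aware}(\alpha)$, and put

$$
b=\frac{4\kappa R}{w\varepsilon},\qquad \tilde c=c+\frac{R}{wh}>0 .
$$

**The competitor.** By Lemma 5, at some large horizon there is an $\alpha$-fair policy with $mc\le R$. Let $D_g'$ be its final distributions. Since $m_g\le m/w$, Lemma 6 gives vectors $m_g'\ge0$ such that

$$
D_g=D_g'+m_g'L,\qquad m_g'\tilde c\le\frac{2R}w\qquad\text{for all }g\in\mathcal G. \tag{13}
$$

The blind policy has three stages. The first two do not depend on the horizon.

**Stage 1.** Select exactly the individuals whose scores are outside $Z$. Let $Q$ be the matrix of this rule. Its recurrent classes are the single scores of $Z$ and the recurrent classes of $P$ outside $Z$. By Assumption 2, $Q^n$ converges to a stochastic matrix $Q_\infty$. Run this stage for $n$ rounds, where $\|Q^n-Q_\infty\|\le\varepsilon/2$.

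For $x\notin Z$, we have $e_xL=e_x(I-Q)$, so $e_xLQ_\infty=0$. For $x\in Z$, the vector $e_xL$ is supported on $Z$, so $e_xLQ_\infty=e_xL$. Thus (13) gives

$$
D_gQ_\infty=D_g'Q_\infty+\sum_{x\in Z}m_g'(x)\,e_xL . \tag{14}
$$

**Stage 2.** If $Z$ is empty, skip this stage and let $K=I$. Otherwise, choose an integer $H\ge b/\min\tilde c$, and put

$$
\sigma(x)=\frac{b}{H\tilde c(x)}\in(0,1]\qquad(x\in Z).
$$

Apply Theorem 1 to the stochastic matrix $I-\operatorname{diag}(\sigma)L$ on $Z$, obtaining rules $\pi_1',\dots,\pi_H'$. In round $t$ of this stage, select with probability $\sigma(x)\pi_t'(x)$ on $Z$, and with probability $1$ elsewhere.

Let $K$ be the matrix of the stage. Since the chain cannot leave $Z$, the restriction of $K$ to $Z$ is the product in Theorem 1. Hence

$$
\|e_xLK\|\le\frac{\kappa}{H\sigma(x)}=\frac{\kappa\,\tilde c(x)}b\qquad(x\in Z). \tag{15}
$$

**Stage 3.** Use an optimal blind policy in the remaining rounds.

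**Disparity.** By (13), (14) and (15), every group satisfies

$$
\|D_gQ^nK-D_g'Q_\infty K\|\le\frac\varepsilon2+\frac\kappa b\cdot\frac{2R}w=\varepsilon .
$$

The distributions $D_g'Q_\infty K$ are pairwise within total variation $\alpha$. Therefore the disparity after Stage 2 is at most $\alpha+\varepsilon$. Stage 3 does not increase it.

**Loss.** Only the first $n+H$ rounds contribute to (11). In these rounds, nobody outside $Z$ waits. By (12), the loss converges as $N\to\infty$ to the expected sum of $c$ over the selections made in Stages 1 and 2.

Stage 1 contributes nothing, because $c=0$ outside $Z$. Each round of Stage 2 contributes at most $\max_{x\in Z}\sigma(x)c(x)\le b/H$. Hence $R^{\rm blind}(\alpha+\varepsilon)\le b$. Letting $R$ decrease to $R^{\rm aware}(\alpha)$ completes the proof. ∎

### B.3 Proof of Theorem 4

Let $n=T/(32\varepsilon)$ and $\eta=16\varepsilon=T/(2n)\le1/2$. Take $X=\{0,\dots,2n\}$ and $C^\pm=U^\pm=\pm1$. Let $p(2n)=1$, and let $p(x)=0$ for $x<2n$. The top score is absorbing and earns $1$ per selection. Selecting any other score costs $1$ and lowers it by one, stopping at $0$.

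Group $A$ has share $w$. Each group has half its mass at the top score, so $\mathrm{OPT}_N=N/2$. For $x<2n$, set

$$
D_B(x)=\frac1{4n},\qquad D_A(x)=\frac{1+\eta\chi(x)}{4n},
$$

where $\chi(x)=-1$ for $x<n$ and $\chi(x)=1$ otherwise.

**The group-aware policy.** Always select the top score. In each of the first $T$ rounds, also select at each $x<2n$ a mass

$$
f(x)=\frac{\min\{x,2n-x\}}{8n^2}
$$

of group $A$, measured as a fraction of that group. Each round changes the mass of $A$ at $x$ by $f(x+1)-f(x)=-\chi(x)/(8n^2)$. After $T$ rounds, the two groups therefore have the same distribution.

The policy is feasible, because the mass of $A$ at $x$ always stays at least $1/(8n)\ge f(x)$. Its loss is $wT\sum_xf(x)=wT/8$.

**Blind policies.** Consider any $N$-round policy that ignores identities. Let $k(x)$ be the expected number of selections of an individual who starts at $x<2n$. It is the same in both groups. Let $\bar k$ be the average of these $2n$ numbers.

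The expected final score of such an individual lies between $x-k(x)$ and $x$. Testing the final distributions against the function $y\mapsto y/(2n)$, which takes values in $[0,1]$, gives

$$
\delta_N\ge\frac{\eta}{4n}\cdot\frac{\sum_{x<2n}\chi(x)x-\sum_{x<2n}k(x)}{2n}
=\frac\eta{4n}\Big(\frac n2-\bar k\Big)=2\varepsilon\Big(1-\frac{2\bar k}n\Big).
$$

Thus $\delta_N\le\varepsilon$ forces $N\ge\bar k\ge n/4=T/(128\varepsilon)$. Every score below the top has initial population mass at least $1/(8n)$. The loss is therefore at least $\bar k/4\ge T/(512\varepsilon)$. ∎

### B.4 Proof of Proposition 1

(a) Take scores $x_1,x_2$ and absorbing scores $y_0,y_1,y_2$. An individual at $x_i$ who is not selected moves to $y_i$. If selected, they move to $y_i$ or $y_0$ with equal probability. Group $A$ has masses $(2/3,1/3)$ on $(x_1,x_2)$, and group $B$ has masses $(1/3,2/3)$.

Selecting only the members of $A$ at $x_1$ and the members of $B$ at $x_2$ makes both groups uniform on $\{y_0,y_1,y_2\}$. Under a blind policy, $x_1$ leads to $y_1$ with the same probability in both groups, and this probability is at least $1/2$. From the first round on, the masses at $y_1$ therefore differ by at least $1/6$.

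(b) Take $X=\{0,1,2\}$, $C^\pm=\pm1$ and $p=(0,3/4,1)$. Let $D_A=(1/8,1/2,3/8)$ and $D_B=(1/4,1/2,1/4)$. The means differ by $1/4$. Selecting only the members of $B$ with score $1$ raises the mean of $B$ by exactly $1/4$.

The vector $D_A-D_B$ is supported on the absorbing scores $0$ and $2$. No blind policy changes it, so the means differ by $1/4$ forever. ∎
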